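# Project-connex Decompositions, One Variable at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Figueira and Freire's study of project-connex decompositions rests on an evaluation theorem and a characterization of the width. We give short, self-contained proofs of the first and of a corrected form of the second. Both proofs treat one variable at a time and rest on the Helly property of subtrees.

The evaluation theorem is obtained in full. Given a project-connex decomposition of width $k$, a semiring aggregate query $\gamma$ admits constant-delay enumeration on a unit-cost RAM after a linear pass over the decomposition and $O(|\gamma|\cdot\|D\|^k)$ pre-processing.

The characterization, as printed, is false. We prove that project-connex width equals the width of the augmented query *when bags are covered by original atoms only*. Our conversion between decompositions takes quadratic time, and we show that the claimed linear time is impossible when bags are written out. A different augmentation gives equality with ordinary generalized hyperwidth.

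## 1 Introduction

The purpose of this paper is to simplify the proofs behind **project-connex width**, the measure proposed by Figueira and Freire [FF] for conjunctive queries with nested group-by aggregation. A tree decomposition is project-connex if the nested sets of grouping variables are exactly the variable sets of nested subtrees. Two central theorems of [FF] explain how to use such a decomposition (Theorem 6.3 there) and how to find one (Theorem 5.2 there).

**An introductory example.** Suppose that each sale $s$ is annotated with its amount. For each city $c$, we ask for the best total achieved by one person $p$ on one day $d$:

$$Q=\pi^{\max}_{\{c\}}\ \pi^{\mathrm{sum}}_{\{c,p,d\}}\bowtie^{\times}\{\mathsf{Works}(c,p),\ \mathsf{Sold}(p,s),\ \mathsf{Dated}(s,d)\}.$$

Summing out $s$ ties $p$ to $d$, so the *augmented query* requires $p$ and $d$ to share a bag. The bags $\{c,p\}$ and $\{p,s,d\}$ meet this requirement, but they do not form a project-connex decomposition.

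To obtain one, we place the variables one by one, outermost first. The bag of a variable consists of itself and the placed variables adjacent to its component of unplaced variables. After $c$, the nesting allows either $p$ or $d$. Choosing $d$ creates the bag $\{c,d\}$, which fits in no old bag. Choosing $p$ leads to

$$\{c\}\ -\ \{c,p\}\ -\ \{p,d\}\ -\ \{p,d,s\},$$

where every bag fits in an old one. Our main observation is that a good choice always exists (Lemma 5.1).

**Contributions**

*Computing project-connex width.* We show that every decomposition of the augmented query $\gamma^+$ can be refined to a project-connex decomposition with one node per variable and a root (Theorem 5.2). The proof in [FF] is an induction on the projections. It copies a whole decomposition for each component, glues the copies, and maintains an extra invariant about cliques. Ours repeats a single application of the Helly property on a decomposition that never changes.

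*Correcting the statement.* Theorem 5.2 of [FF] asserts that $\mathit{pghw}(\gamma)=\mathit{ghw}(\gamma^+)$, with conversions in linear time. Neither assertion holds as it stands.

- The equality fails on a query with three atoms, because the added atoms can be used to cover bags (Remark 5.3). It holds when this use is forbidden. It also holds for ordinary $\mathit{ghw}$ with a different augmentation (Corollary 5.4).
- An input of size $s$ can force an output whose bags have total size $\Omega(s^{3/2})$ (Appendix A). Our conversion is quadratic in general, and linear in the decomposition for a fixed query.

*Evaluating aggregate queries.* We prove [FF, Theorem 6.3], including its combined complexity bound, with one elimination loop (Theorem 6.2). The original proof shrinks the decomposition, reduces to the acyclic case, applies semiring semi-joins, and calls the enumeration theorem of [BDG]. We need none of these steps.

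**Organization.** Section 2 discusses earlier work, and Sections 3 and 4 fix the definitions. Section 5 treats the characterization and Section 6 treats evaluation; the two proofs are independent. Section 7 concludes. The appendix contains the size lower bound, which is not used elsewhere.

## 2 Related Work

*FAQ/AJAR framework.* Project-connex decompositions and the augmented query are due to [FF], and the query language comes from [ANR, JPR]. Joglekar, Puttagunta and Ré [JPR] already assemble constrained decompositions from unconstrained decompositions of several auxiliary hypergraphs. Their construction and that of [FF] are the closest predecessors of Theorem 5.2. Lemma 5.1 is what lets us avoid assembling decompositions.

*Counting.* For one projection, joining the free neighbours of a component of bound variables is a familiar step in counting answers [DM, GS, CM]. The #-hypertree decompositions of [GS] accommodate these neighbourhoods while covering bags by query atoms, as our corrected statement does.

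*Tree-width.* Recursing on a component $C$ with the bag $N(C)\cup\{x\}$ is a standard idea, found in the recognition of partial $k$-trees [ACP] and in the cops-and-robber game [ST]. Adler and Weyer [AW] study decompositions that respect a ranking of the vertices. They relate these to elimination orders (compare their Theorem 3.1 with our Lemma 6.1) and show how to compute them. Forcing two vertices into a bag by many common neighbours, as in Corollary 5.4, is an idea used by Bodlaender [Bod].

*Enumeration.* The algorithm of Section 6 is not new in substance. It is bucket elimination [Dec], filtered by covering atoms in the manner of the indicator projections of InsideOut [ANR], and followed by backtrack-free search [DP]. We contribute a direct derivation from a project-connex decomposition, and an analysis that is linear in the query and needs no worst-case optimal join algorithm.

## 3 Preliminaries

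Let $q$ be a finite set of relational atoms, with variable set $V\neq\varnothing$. Constants, repeated variables and self-joins are allowed. The size $|q|$ is the sum of the arities of its atoms. For a database $D$, let $\|D\|$ be the maximum, over its relations, of the number of facts times the arity. In both sizes, arity zero counts as one.

The graph $G$ on $V$ joins two variables if they occur in a common atom. For $C\subseteq V$, let $N(C)$ be the set of variables outside $C$ that have a neighbour in $C$.

We use the RAM model of [FF]. Semiring operations have unit cost, and an entry indexed by a tuple can be read or written in time linear in the length of the tuple.

**Tree Decompositions.** A *subtree* is a nonempty connected set of nodes of a tree. A *decomposition* of $q$ is a tree $T$ with a bag $\mathbf b(t)\subseteq V$ at each node, subject to two conditions.

- *Completeness:* the variables of each atom lie together in a bag.
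- *Connectivity:* for each $x\in V$, the set $T_x=\{t:x\in\mathbf b(t)\}$ is a subtree.

A *cover* of a bag is a set of atoms that together contain all its variables. The *width* is the least $k$ such that every bag has a cover by at most $k$ atoms of $q$. The *generalized hyperwidth* $\mathit{ghw}(q)$ is the least width of a decomposition. An algorithm that is given a decomposition of width $k$ is also given these covers. We write $\|T\|$ for the total size of the tree, bags and covers.

For $S\subseteq V$, put $T_S=\bigcup_{x\in S}T_x$. Two subtrees that meet have a subtree as their union. Hence $T_S$ is a subtree whenever $S$ is nonempty and connected under the relation of sharing a bag. We include the proof of the following classical fact.

**Lemma 3.1 (Helly property).** *Subtrees of a finite tree that meet pairwise have a common node.*

*Proof.* Root the tree. Among the top nodes of the subtrees take a deepest one, $t$, say the top of $A$. Any other subtree $B$ meets $A$, so it has a node at or below $t$. The top of $B$ is no deeper than $t$, so the path in $B$ from that node to its top passes through $t$. ∎

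## 4 Aggregate Queries

A *table* with *scope* $S\subseteq V$ is a finite set of assignments of constants to $S$, called *rows*, each carrying a value in a set $K$. A row of value zero is still a row.

Let $(K,\otimes)$ be a commutative monoid. The product $f\otimes g$ of two tables is their natural join, with values multiplied. For a commutative monoid $(K,\oplus)$, the table $\pi^\oplus_X f$ groups the rows of $f$ by their restriction to $X$ and adds the values in each group. We write $\bigoplus_x f$ when only the variable $x$ is removed. If $(K,\oplus,\otimes)$ is a commutative semiring and $x$ is in the scope of $f$ but not of $g$, then

$$\bigoplus_x(f\otimes g)=\Big(\bigoplus_x f\Big)\otimes g. \tag{1}$$

Indeed, the two sides have the same rows, and their values agree by distributivity.

An *annotated database* is a database $D$ with a map $\nu:D\to K$. Each atom $\alpha$ gives a table whose rows are the assignments $h$ of its variables with $h(\alpha)\in D$, with value $\nu(h(\alpha))$. The product of these tables is $\bowtie^\otimes q$. Its rows are the *homomorphisms* from $q$ to $D$. An *aggregate query* is an expression

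$$\gamma=\pi^{\oplus_n}_{X_n}\cdots\pi^{\oplus_1}_{X_1}\bowtie^\otimes q,\qquad V=X_0\supsetneq X_1\supsetneq\dots\supsetneq X_n .$$

Its *answers* are the rows of the resulting table, with their values. Its size is $|\gamma|=|q|+\sum_{i\ge1}|X_i|$. It is a *semiring* aggregate query if each $(K,\oplus_i,\otimes)$ is a commutative semiring.

## 5 Project-Connex Decompositions for Aggregate Queries

A decomposition of $q$ is *project-connex* for $\gamma$ if it has *witness subtrees* $W_1\supseteq\dots\supseteq W_n$ such that the bags of $W_i$ have union $X_i$. We allow $W_n$ to be empty if $X_n$ is, and we let $W_0$ be the whole tree. The witness subtrees are supplied with the decomposition. The least width of a project-connex decomposition is $\mathit{pghw}(\gamma)$.

An *$X_i$-frontier-path* is a path of $G$ with two distinct ends in $X_i$ and no inner vertex in $X_i$. The *augmented query* $\gamma^+$ consists of $q$ and a new atom $P(x,y)$ whenever $x,y$ are the ends of an $X_i$-frontier-path with $i\geq1$. The $X_0$-frontier-paths are just the edges of $G$. A decomposition of $\gamma^+$ is therefore exactly a decomposition of $q$ in which

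$$\text{the ends of every $X_i$-frontier-path share a bag}\qquad(0\le i\le n). \tag{2}$$

Its *$q$-width* is its width as a decomposition of $q$, that is, with covers taken from $q$.

**Computing Tree Decompositions.** Fix a decomposition $(T,\mathbf b)$ of $\gamma^+$. The *rank* of a variable $x$ is the largest $i$ with $x\in X_i$. Call a nonempty set $C$, connected in $G$, *ready* if

- $N(C)$ lies in a bag, and
- every variable of $N(C)$ has rank at least that of every variable of $C$.

**Lemma 5.1.** *If $C$ is ready, then $N(C)\cup\{x\}$ lies in a bag for some $x\in C$ whose rank is maximum in $C$.*

*Proof.* Let $i$ be the maximum rank in $C$ and let $M=C\cap X_i$. Note that $N(C)\subseteq X_i$. By (2), two consecutive visits to $X_i$ along any path of $G$ share a bag.

Any two variables of $M$ are joined by a path inside $C$, whose visits to $X_i$ all lie in $M$. So $T_M$ is a subtree. Each $y\in N(C)$ has a path through $C$ to $M$, whose first visit to $X_i$ after $y$ lies in $M$. So $T_y$ meets $T_M$. The subtrees $T_y$ also meet each other, because $N(C)$ lies in a bag.

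By Lemma 3.1, some node belongs to $T_M$ and to every $T_y$ with $y\in N(C)$. Its bag is as required. ∎

**Theorem 5.2.** *Let $\gamma$ be an aggregate query.*

*(a) Every project-connex decomposition of $\gamma$ is a decomposition of $\gamma^+$.*

*(b) For every decomposition $(T,\mathbf b)$ of $\gamma^+$ there is a project-connex decomposition of $\gamma$ with $|V|+1$ nodes, each of whose bags is contained in a bag of $T$. It can be computed in time $O(|V|\cdot(|q|+\|T\|))$.*

*In particular, $\mathit{pghw}(\gamma)$ is the least $q$-width of a decomposition of $\gamma^+$.*

*Proof.* (a) Take an $X_i$-frontier-path with ends $x,y$ and set of inner vertices $I$. The subtrees $T_x$, $T_{I\cup\{y\}}$ and $W_i$ meet pairwise, so they have a common node. Its bag lies within $X_i$ and thus avoids $I$. Hence it contains $x$ and $y$.

(b) Create a root with an empty bag. Below it, process each component of $G$; these are ready, as they have no neighbours. To *process* a ready set $C$:

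1. Choose $x\in C$ by Lemma 5.1.
2. Create a node named $x$, with bag $B_x=N(C)\cup\{x\}$.
3. Below this node, process each component $C'$ of $G[C\setminus\{x\}]$.

Each $C'$ is ready: we have $N(C')\subseteq B_x$, the set $B_x$ lies in a bag of $T$, and no variable of $C$ outranks a variable of $B_x$.

Every variable names exactly one node, and the set $C$ in which $x$ was chosen consists of $x$ and its descendants. We check the three conditions.

*Completeness.* Among the variables of an atom, let $x$ be a deepest one in the new tree. The others are adjacent to $x$ and are not its descendants, so they lie in $B_x$.

*Connectivity.* The set $B_x\setminus\{x\}$ is contained in the bag of the parent of $x$. Walking upwards from any bag containing $y$, we therefore keep $y$ until we reach the node $y$. We do reach it, since the root bag is empty.

*Witness subtrees.* Let $W_i$ consist of the root and the nodes $x\in X_i$. These sets are nested. They are connected because ranks never increase downwards. For $x\in X_i$ we have $x\in B_x\subseteq X_i$, so the bags of $W_i$ have union $X_i$.

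Each variable costs one search through the atoms, to find $N(C)$ and the components, and one scan of $T$, to find $x$. Reading the $X_i$ and writing the $W_i$ costs $O(|V|^2)$. This gives the time bound. Each new bag inherits the cover of an old bag containing it, which together with (a) gives the last assertion. ∎

Parts (a) and (b) concern only inclusions between bags. The two optima therefore agree for every bag cost that is monotone under inclusion and is the same on both sides. Examples are cardinality, which gives tree-width, and the fractional cover number in $q$.

**Remark 5.3 (the covers must come from $q$).** Consider

$$\gamma=\pi^\oplus_{\{x_1,x_2,x_3\}}\bowtie^\otimes\{R(y,x_1),R(y,x_2),R(y,x_3)\}.$$

The four variables form a clique in $\gamma^+$. By Theorem 5.2(a) and Lemma 3.1, every project-connex decomposition has a bag containing all four. (This behaviour of stars is well known; see [AW, Proposition 3.16] and [BFW, Appendix A.1].) Thus $\mathit{pghw}(\gamma)=3$. In $\gamma^+$, however, that bag is covered by $R(y,x_1)$ and $P(x_2,x_3)$, so $\mathit{ghw}(\gamma^+)\le2$. This refutes the equality printed in [FF, Theorem 5.2].

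The purpose of that equality was to reduce $\mathit{pghw}$ to the ordinary width of one conjunctive query. This can still be done. Let $s$ be the number of atoms of $q$. Call a pair $x,y$ *missing* if it is joined by a frontier-path but occurs together in no atom of $q$. Obtain $\gamma^*$ from $q$ by adding, for each missing pair $x,y$, fresh variables $u_1,\dots,u_s$ and the atoms $P(x,u_j)$ and $P(u_j,y)$ for all $j$. Graph search computes $\gamma^*$ in polynomial time.

**Corollary 5.4.** *Every aggregate query satisfies $\mathit{pghw}(\gamma)=\mathit{ghw}(\gamma^*)$. Decompositions can be converted in both directions in polynomial time without increasing the width.*

*Proof.* Take a project-connex decomposition. Each missing pair $x,y$ shares a bag by Theorem 5.2(a), and this bag already needs at least two atoms to cover it. Attach to it the leaves $\{x,u_j,y\}$, each covered by two atoms. This gives a decomposition of $\gamma^*$ of no larger width.

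Conversely, take a decomposition of $\gamma^*$ of width $k$. Suppose that $T_x$ and $T_y$ are disjoint for some missing pair. Every $T_{u_j}$ contains the path between them, so some bag contains $u_1,\dots,u_s$, and $k\ge s$. The path of bags $X_n,\dots,X_0$ is then a project-connex decomposition of width at most $k$.

Otherwise, delete the fresh variables from all bags. In each cover, replace every added atom by an atom of $q$ containing its one original variable. This gives a decomposition of $\gamma^+$ of $q$-width at most $k$, to which Theorem 5.2(b) applies. ∎

## 6 Evaluation of Aggregate Queries

For evaluation, the decomposition serves only to supply an order of the variables and one cover for each variable.

**Lemma 6.1.** *From $\gamma$ and a project-connex decomposition one can compute, in linear time, an order $x_1,\dots,x_m$ of $V$ and nodes $t_1,\dots,t_m$ such that:*

*(i) every $X_i$ is an initial segment of the order;*

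*(ii) if a set $S$ lies in a bag and its last variable is $x_j$, then $S\subseteq\mathbf b(t_j)$.*

*Proof.* Root the tree in the smallest nonempty $W_i$. List the nodes of $W_n$, then those of $W_{n-1}\setminus W_n$, and so on, each group in preorder. Every node comes after its parent, so every nonempty initial segment of the list is a subtree. Order the variables by first appearance, and let $t_j$ be the first node containing $x_j$. This gives (i).

For (ii), the initial segment ending at $t_j$ and the subtrees $T_y$ for $y\in S$ meet pairwise. By Lemma 3.1, some bag of this segment contains $S$. The only bag of the segment that contains $x_j$ is that of $t_j$. ∎

**Theorem 6.2.** *Suppose we are given an annotated database $(D,\nu)$, a semiring aggregate query $\gamma$, and a project-connex decomposition of $\gamma$ of width $k$. After a linear pass over $\gamma$ and the decomposition, and pre-processing in time $O(|q|\cdot\|D\|^k)$, the answers can be enumerated without repetition with delay $O(|q|^2)$. If $X_n=\varnothing$, the pre-processing computes the result. The implied constants are absolute.*

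Since $|q|\le|\gamma|$, this gives [FF, Theorem 6.3]. The initial pass is left implicit in that statement, but its proof also makes one, in order to shrink the decomposition.

*Proof.* We may assume that every relation named in $q$ is nonempty, since otherwise there are no answers. Apply Lemma 6.1, and put $N=\|D\|$ and $p=|X_n|$.

Let $\Phi_m={\bowtie^\otimes}q$. For $j>p$, let $\Phi_{j-1}=\bigoplus_{x_j}\Phi_j$, using the sum $\oplus_i$ for which $x_j\in X_{i-1}\setminus X_i$. By (i), $\Phi_p$ is the table of answers. For $j\le p$ only the rows will matter, so we forget the values and continue the same recurrence in the one-element semiring. For every $j$, the rows of $\Phi_j$ are the restrictions of the homomorphisms to $x_1,\dots,x_j$.

*Elimination.* For $j=m,\dots,0$ we represent $\Phi_j$ as a product of tables, each with its scope inside a bag. We start with the tables of the atoms. On reaching $j=p$, we save a copy of the current tables before forgetting their values.

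To pass from $j$ to $j-1$, write $\Phi_j=f\otimes g$, where $f$ is the product of the tables that involve $x_j$ and $g$ is the product of the others. Neither product is computed. By (ii), the scope $B$ of $f$ lies in $\mathbf b(t_j)$, so it has a cover by at most $k$ atoms of $q$. Join these atoms over the original database, ignoring values, and let $L$ be the projection of this join onto $B$. By looking up each member of $L$ in the factors of $f$, compute the table $J_j$ of those rows of $f$ that lie in $L$.

Every row of $\Phi_j$ extends to a homomorphism, so its restriction to $B$ lies in $L$. Together with (1), this gives

$$\Phi_j=J_j\otimes g,\qquad \Phi_{j-1}=\Big(\bigoplus_{x_j}J_j\Big)\otimes g. \tag{3}$$

Replace the factors of $f$ by the single table $\bigoplus_{x_j}J_j$, whose scope again lies in a bag. Keep $J_j$, with its rows grouped by their restriction to $B\setminus\{x_j\}$.

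*Enumeration.* The factors of $\Phi_0$ have empty scope. If one of them has no row, there are no answers. Otherwise the empty assignment is a row of $\Phi_0$.

By (3), every row $a$ of $\Phi_{j-1}$ extends to a row of $\Phi_j$, and its extensions are given exactly by the group of $J_j$ that agrees with $a$. Thus $p$ nested loops over these groups list each row of $\Phi_p$ once, and no loop is ever empty. The value of a row is the product of its values in the saved tables. Each answer takes $O(|q|)$ lookups of tuples of length at most $|q|$. If $p=0$, the result is just the product of the saved tables, which all have empty scope.

*Running time.* The table of an atom is built in time $O(N)$. Consider an elimination step whose cover has arities $r_1,\dots,r_\ell$, where $\ell\le k$.

We may assume that $\sum r_i\le\prod r_i$, since this holds when $\ell=1$ or all $r_i\geq2$. Indeed, if $|B|=1$, one atom suffices. If $|B|\ge2$, every variable of $B$ occurs in an atom of arity at least two, because a variable isolated in $G$ never shares a scope with another. We then drop the covering atoms that miss $B$ and exchange the unary ones for such atoms. This costs $O(kN)$, which is $O(N^k)$ as $N\geq2$ in this case.

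There are at most $N^k/\prod r_i$ ways to choose one fact for each covering atom, and each is checked in time $O(\sum r_i)$. So $L$ is computed in time $O(N^k)$, and its tuples have total length $O(N^k)$. Looking them up in one table, or grouping $J_j$, also costs $O(N^k)$.

We file each table under its last variable, and it is used only in the step for that variable. There are at most $2|q|$ such tables, one per atom and one per step. The total time is $O(|q|\cdot N^k)$. ∎

**Example 6.3 (counting).** Annotate every fact with $1$. Then $\pi^+_\varnothing\pi^{\max}_X\bowtie^\times q$ counts the answers of the conjunctive query $q(X)$, where a projection that removes nothing is omitted and an empty result means zero. Suppose we are given a decomposition of width $k$ with a witness subtree for $X$, that is, a free-connex one. After the linear pass, the count is obtained in time $O(|q|\cdot\|D\|^k)$. This is the first assertion of [FF, Theorem 7.1].

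## 7 Concluding Remarks

The Helly property does the structural work in all three places where it is needed. It puts the ends of a frontier-path into one bag, it selects the next variable when a decomposition is built, and it confines each elimination step to one bag. We have not revisited the linear-time acyclicity test of [FF], or the hardness side of its dichotomy for counting, which depends on [DM, CM].

Our conversion takes quadratic time, while Appendix A gives a lower bound with exponent $3/2$ for explicitly written bags. We leave open the exact exponent, and whether linear time is possible with compressed bags.

## A The Previously Claimed Linear-Time Conversion

**Proposition A.1.** *For every $k\ge2$ there are an aggregate query $\gamma$ with one projection and a decomposition of $\gamma^+$ of $q$-width $k+1$ such that:*

- *$\gamma$, $\gamma^+$ and the decomposition all have size $O(k^2)$;*
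- *every project-connex decomposition of $\gamma$ of width at most $k+1$ has bags of total size $\Omega(k^3)$.*

*Proof.* Let $Z=\{z_i,z_i':0\le i\le k\}$. For $1\le j\le k$, take a variable $w_j$ and a set of variables $A_j=\{a_{j,0},\dots,a_{j,k}\}$. For each such $j$, the set $q$ contains the atoms

- $R(z_0,z_0',w_j)$ and $E(w_j,a_{j,0})$;
- $S(z_j,z_j',a_{j,l-1},a_{j,l})$ for $1\le l\le k$;
- $E(z,a_{j,0})$ and $E(z,a_{j,k})$ for all $z\in Z$.

The projection is onto $X_1=Z\cup\{w_1,\dots,w_k\}$. The components of $G-X_1$ are the sets $A_j$, and $N(A_j)=Z\cup\{w_j\}$. So $\gamma^+$ adds exactly the pairs within the sets $Z\cup\{w_j\}$, and both queries have size $O(k^2)$.

*A small decomposition of $\gamma^+$.* Take the path of bags

$$Z\cup\{a_{j,l-1},a_{j,l}:1\le j\le k\},\qquad l=1,\dots,k,$$

and attach the $k$ leaves $Z\cup\{w_j,a_{j,0}\}$ to its first node. Each bag is covered by one $R$-atom and $k$ $S$-atoms. The total size is $O(k^2)$.

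*Project-connex decompositions are large.* Take one of width at most $k+1$, and let $U$ be the set of nodes whose bags contain $Z$. We have $|Z|=2k+2$, and no atom has more than two variables of $Z$. A cover of a bag of $U$ by at most $k+1$ atoms therefore consists of one $R$-atom and one $S$-atom for each $j$. Hence:

> $(*)$ A bag of $U$ contains at most one $w_j$, and meets each $A_j$ within a pair of consecutive variables.

The sets $Z\cup\{a_{j,0}\}$ and $Z\cup\{a_{j,k}\}$ are cliques of $\gamma^+$, so each lies in a bag by Theorem 5.2(a) and Lemma 3.1. It follows that, for $1\le j,l\le k$, the three sets

$$U,\qquad T_{\{a_{j,0},\dots,a_{j,l-1}\}},\qquad T_{\{a_{j,l},\dots,a_{j,k}\}}$$

are subtrees that meet pairwise. Let $u_{j,l}$ be a common node. By $(*)$, its bag meets $A_j$ in exactly $\{a_{j,l-1},a_{j,l}\}$. For fixed $j$, these $k$ nodes are therefore distinct.

Suppose that a bag met both $A_j$ and $A_{j'}$ with $j\ne j'$. Then $T_{A_j\cup A_{j'}}$ would be a subtree disjoint from $W_1$. For every $y\in Z\cup\{w_j,w_{j'}\}$, the subtree $T_y$ meets both of them, so it would contain the path between them. A bag on that path would contradict $(*)$.

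Thus all $k^2$ nodes $u_{j,l}$ are distinct, and each of their bags has more than $2k$ variables. ∎
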